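# A Short Proof That Coupling from the Past Halts and Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Propp and Wilson showed that for a finite ergodic Markov chain, with the moves from different states drawn independently, coupling from the past halts almost surely and returns a sample from the stationary distribution. The usual proof gives one argument for halting and another for exactness. We obtain both from a single identity, $R=f(R')$, where $R$ is the set of outputs that the protocol never rules out and $R'$ is the corresponding set one step earlier. The proof needs neither a construction that makes all trajectories coalesce nor a sequence of independent trials. We also treat dependent moves when every pair of states can be merged, and time-varying update rules that preserve the target distribution when almost sure halting is assumed.

## 1. Introduction

A Markov chain that is run for a fixed number of steps usually gives only an approximate sample from its stationary distribution $\pi$. Coupling from the past, introduced by Propp and Wilson [10], removes the error by composing random maps backwards in time until the composition is constant. Their main theorem [10, Theorem 1] concerns finite ergodic chains with independent moves, and it makes two assertions: the protocol halts almost surely, and its output has law $\pi$.

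Very short proofs of the second assertion are known once the first is granted. One can shift time by a step [10, Theorem 1], feed the maps a stationary input ([10, Theorem 3], [11, §1.3]), or view the protocol as a locally correct recursion [7]. Halting is proved separately. One shows that a block of $L$ steps can collapse the whole state space, argues that one of infinitely many independent blocks almost surely does so, and passes from that block to the full composition. Independent blocks are also the method of the recent treatments [5] and [9].

We show that this separate argument can be dropped. The time shift of Propp and Wilson makes sense before the protocol is known to halt, provided one applies it to the *set* of surviving outputs. Used in this way, it proves halting as well as exactness. The theorems below are known, and the ingredients have precedents, which are described in subsection 3.2. The contribution is the shorter route through them.

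Subsection 2.1 contains the proof. Subsection 2.2 covers the two variants in [10, Theorems 2 and 3], and subsection 2.3 proves the two textbook facts that we use. Section 3 compares the argument with earlier ones.

## 2. General Theory

### 2.1. Coupling from the past

Consider an ergodic (irreducible and aperiodic) Markov chain on a finite set $S$, with transition probabilities $p_{i,j}$. A *path* is a sequence of states whose successive transitions have positive probability. Like the original proof, ours uses two standard consequences of ergodicity:

* **(A)** From any two states there are paths of equal length to a common state.
* **(B)** The chain has exactly one stationary distribution $\pi$.

Let $f_{-1},f_{-2},\ldots$ be random maps from $S$ to itself whose values $f_t(i)$ are all independent, with $\mathrm{Prob}[f_t(i)=j]=p_{i,j}$. For $t=-1,-2,\ldots$ in turn, the protocol forms

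$$F_t^0=f_{-1}\circ f_{-2}\circ\cdots\circ f_t .$$

It halts as soon as this map is constant, and returns its value.

**Theorem 1** (Propp and Wilson) *For a finite ergodic chain with independent moves as above, the protocol halts almost surely, and its output has law $\pi$.*

**Proof:** The ranges $F_t^0(S)$ shrink as $t$ decreases, so they eventually equal a nonempty set $R$. The protocol returns $z$ exactly when $R=\{z\}$. Define $R'$ in the same way from $f_{-2},f_{-3},\ldots$. Then $R'$ has the law of $R$, is independent of $f=f_{-1}$, and satisfies

$$R=f(R'). \tag{1}$$

Thus $|R|\le|R'|$. These sizes have the same mean, so $f$ is almost surely injective on $R'$.

Say that $a$ and $b$ *coexist* if $a\ne b$ and $\mathrm{Prob}[a,b\in R]>0$. If they do, and $p_{a,i}\,p_{b,j}>0$, then

$$\mathrm{Prob}[a,b\in R',\ f(a)=i,\ f(b)=j]=\mathrm{Prob}[a,b\in R]\;p_{a,i}\,p_{b,j}>0,$$

so $i$ and $j$ coexist, by (1) and injectivity. Following the paths in (A), we would reach a state that coexists with itself, which is absurd. So no two states coexist, and almost surely $R=\{Z\}$ and $R'=\{Z'\}$ are singletons.

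Now (1) reads $Z=f(Z')$. The common law of $Z$ and $Z'$ is therefore stationary, and by (B) it is $\pi$. $\square$

One may think of $R$ as the positions at time 0 of particles that have been moving forever and that merge when they meet. The population has the same law at each time and cannot grow, so it suffers no collisions. Two particles would have a chance to collide, so there is only one.

### 2.2. Other update rules

In applications the moves made from different states at a given time are usually dependent. Call a map $g:S\to S$ *allowed* if $\mathrm{Prob}[f_{-1}=g]>0$.

**Theorem 2** *Let the maps $f_t$ be i.i.d., with $\mathrm{Prob}[f_t(i)=j]=p_{i,j}$ for a finite ergodic chain. If each pair of states is sent to a single state by some composition of allowed maps, then the protocol halts almost surely and its output has law $\pi$. Otherwise it almost surely runs forever.*

**Proof:** In the proof of Theorem 1, only the step from one coexisting pair to the next changes. If $a,b$ coexist and $g$ is allowed, then the event $\{a,b\in R',\ f=g\}$ has positive probability, so $g(a),g(b)$ coexist. A composition that merges $a$ and $b$ now gives the same contradiction.

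For the last assertion, almost surely every $f_t$ is allowed. A constant $F_t^0$ would then be a composition of allowed maps that merges every pair. $\square$

In particular, almost sure halting implies exactness, which is [10, Theorem 2].

Theorem 2 also covers monotone Monte Carlo, where the allowed maps preserve a partial order with least element $\hat0$ and greatest element $\hat1$. By irreducibility, some composition of allowed maps sends $\hat0$ to $\hat1$, and it must then send every state to $\hat1$ (compare [5, Remark 1]). Testing for constancy only at the times $-1,-2,-4,\ldots$ changes neither $R$ nor the output.

When the update rule varies with time, $R$ and $R'$ need not have the same law. In this setting [10, Theorem 3] takes halting as a hypothesis, and one inequality gives the conclusion. It corresponds to one half of the two-sided estimate in [7, Lemma 3.2].

**Theorem 3** *Let $\pi$ be a distribution on a finite set $S$, and let the $f_t$ be independent random maps with $\sum_i\pi(i)\,\mathrm{Prob}[f_t(i)=j]=\pi(j)$ for all $t$ and $j$. If the protocol halts almost surely, its output has law $\pi$.*

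**Proof:** By independence, the transition matrix of $F_t^0$ is a product of matrices that preserve $\pi$. Hence

$$\mathrm{Prob}\big[F_t^0(S)=\{j\}\big]\le\sum_i\pi(i)\,\mathrm{Prob}[F_t^0(i)=j]=\pi(j).$$

As $t$ decreases, the events on the left increase to the event that $j$ is returned. So each $j$ is returned with probability at most $\pi(j)$. These probabilities sum to 1, so equality holds for every $j$. $\square$

### 2.3. The two facts about ergodic chains

For completeness we prove (A) and (B).

For (A), fix a state $z$. The set of lengths of paths from $z$ to itself contains 0, is closed under addition, and has greatest common divisor 1. Its differences therefore form the whole group $\mathbb Z$, so it contains two consecutive integers $m$ and $m+1$. Take paths from $a$ and $b$ to $z$, of lengths $r$ and $s$. Extend the first by $r$ loops of length $m$ and $s$ loops of length $m+1$. Extend the second by $s$ loops of length $m$ and $r$ loops of length $m+1$. Both now have length $(r+s)(m+1)$.

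For (B), note that the proof of Theorem 1 establishes halting and produces a stationary distribution before it invokes (B). By Theorem 3, every stationary distribution equals the law of the output, so there is only one.

## 3. Comparison with Earlier Work

### 3.1. What the proof removes

The simplest earlier proof of the whole of Theorem 1 that we know is the original one. It has four steps.

1. For some $L$, the composition of $L$ maps is constant with positive probability.
2. Among infinitely many independent blocks of length $L$, almost surely one is constant.
3. A constant block makes every composition that contains it constant.
4. The output is related to its time shift by one step of the chain, so its law is stationary.

Step 1 is asserted in a single line in [10], but it needs an argument. It does not follow from the positivity of the $L$-step transition probabilities alone: for uniformly random permutations all these probabilities are positive, yet no trajectories meet [5, Example 1]. Nor are the trajectories independent when the moves are, since trajectories that meet stay together. To complete the step one must, for instance, choose paths from all the states to a common endpoint and splice them where they meet, so that they are realized by a single sequence of maps.

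Our proof keeps step 4, in the form (1). It replaces steps 1–3 by the observations that $f$ is injective on $R'$ and that coexistence therefore propagates. It never constructs a constant composition or estimates the probability of an event involving several steps. Its one computation concerns two states and one move. It uses no auxiliary stationary sample and no convergence theorem for Markov chains. The saving lies in the halting assertion, since for exactness alone the known arguments are already as short as ours.

The block argument does give one thing that ours does not, namely a geometric tail for the number $T$ of maps used. This is not part of Theorem 1, and it can be recovered afterwards. Choose $M$ with $\mathrm{Prob}[T>M]\le 1/2$. If $T>kM$, then $k$ independent blocks of length $M$ are all nonconstant, so $\mathrm{Prob}[T>kM]\le2^{-k}$.

### 3.2. Related ideas

Backward composition as a source of stationary distributions goes back to Letac [8], and the last paragraph of our proof of Theorem 1 is the argument of Propp and Wilson. The idea of letting two independent copies of a chain meet is due to Doeblin [4]. The pair condition in Theorem 2 is Černý's criterion for an automaton to be synchronizing [2].

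The closest precedents for the rest of the proof come from random dynamical systems, where $R$ is called the pullback attractor and (1) expresses its invariance. See [6] for finite state spaces, and Chemnitz, Engel and Olicón-Méndez [3] for countable ones. The latter authors characterize the size of the attractor in terms of states that cannot meet. The principle that a monotone stationary quantity must be constant is standard in that subject. Stationarity is also applied to coupling from the past on countable spaces, by way of unimodular random graphs, in [1].

Our injectivity statement has a familiar algebraic counterpart: each map in a finite transformation semigroup is injective on the range of any element of minimum rank (see [9, Lemma 4.1]). In [5] and [9], independent blocks are used to show that the minimum rank is almost surely attained. Here the equality in law of $R$ and $R'$ gives injectivity directly.
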